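\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\head}[1]{\par\vspace{1ex}\noindent{\bf #1.}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\vt}{{\boldsymbol t}}
\newcommand{\vpi}{{\boldsymbol\pi}}
\newcommand{\low}{\underline}
\newcommand{\up}{\overline}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\sc Exact Extrema under the\\ Imprecise Dirichlet Model,\\ Term by Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter (2003) determined the exact range of every estimator
$\sum_i f(u_i)$ with concave $f$ under the Imprecise Dirichlet Model
(IDM). We give a proof of a few lines, in which one device yields both
ends of the range. Subtracting a linear function from $f$ does not
move the extrema. If the slope is that of a suitable chord, the claimed
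minimizer minimizes every term of the sum separately. If it is that of
a suitable tangent, the claimed maximizer maximizes every term.
Differentiability, continuity and strict concavity are not needed.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The Imprecise Dirichlet Model \cite{Wal96} describes prior ignorance
about the chances of $d$ outcomes by a whole family of Dirichlet
distributions. An estimator then has a range of values, its {\em robust
interval}. The main exact result of Hutter \cite[Thm.~1]{Hut03} gives
this interval in closed form for sums $F(\vu)=\sum_i f(u_i)$ of a
concave function of the posterior means $u_i$. The minimum is reached by
giving all prior weight to a most frequent outcome. The maximum is
reached by raising the rarest outcomes to a common level, a rule known
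as water-filling. The aim of this note is a simpler proof of this theorem.

The proof in \cite{Hut03}, retained in the journal version \cite{Hut09},
constructs both points greedily and then excludes other local extrema by
moving mass between pairs of coordinates. Two other routes are standard
for such problems. The first treats the two ends by different methods:
the maximum by Lagrange multipliers (see \cite[Sec.~5.5]{BV04}, and
\cite{VDP26} for the upper entropy of probability intervals), and the
minimum by reducing to the vertices and then comparing them. The second
shows that the two points are extremal in the majorization order and
applies the Hardy--Littlewood--P\'olya--Karamata inequality
\cite{MOA11}. See \cite[Obs.~1]{BDK26} for this property of
water-filling, and \cite{HOS17,HD17} for the analogous pair of points in
a total variation ball.

Our observation is that a single multiplier also settles the minimum,
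although minimizing a concave function is not a convex problem. Both
halves of the theorem thereby reduce to the same inequality in one
variable. The ingredients have a long history. Decoupling a sum by a
multiplier, without derivatives, is Everett's method \cite{Eve63}. For
the maximum our argument is the classical one in this derivative-free
form. Chords as lower bounds for separable concave functions appear in
Falk and Soland \cite{FS69}, with one chord for each coordinate; here
one slope serves all coordinates.

Section \ref{secIDM} fixes the notation. Section \ref{secEEI} contains
the proof and its application to the expected entropy. Section
\ref{secAEI} adds a condensed proof of Hutter's companion theorem on
approximate intervals. Section \ref{secConc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Imprecise Dirichlet Model}\label{secIDM}
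%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\head{Priors and posterior means}
Suppose outcome $i\in\{1,\dots,d\}$ has unknown chance $\pi_i$ and was
seen $n_i\geq0$ times in $n=\sum_i n_i$ independent trials. We take
$d\geq2$, since for $d=1$ there is nothing to optimize. Fix $s>0$. The
priors of the IDM are $p(\vpi)\propto\prod_i\pi_i^{st_i-1}$, with $\vt$
in the simplex $\Delta:=\{\vt: t_i\geq0,\ \sum_i t_i=1\}$ (boundary
points are understood as limits). The posterior mean of $\pi_i$ is
\[
  u_i=\frac{n_i+st_i}{n+s}=u_i^0+\sigma t_i,
  \qquad\text{where}\quad
  u_i^0:=\frac{n_i}{n+s},\quad \sigma:=\frac{s}{n+s}.
\]

\head{The optimization problem}
As $\vt$ runs through $\Delta$, the vector $\vu$ runs through
\[
  \Delta':=\Big\{\vu: u_i\geq u_i^0\ \forall i,\ \sum_i u_i=1\Big\}
  \;\subseteq\;
  \Box':=\prod_i\,[u_i^0,u_i^0+\sigma]\;\subseteq\;[0,1]^d .
\]
The robust interval of $F$ is $[\low F,\up F]$, where $\low F$ and
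$\up F$ are the minimum and maximum of $F$ on $\Delta'$. We label the
outcomes so that $n_1\leq\dots\leq n_d$, with ties in any order.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Robust Intervals by Tilting}\label{secEEI}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\head{The idea}
The terms of $\sum_i f(u_i)$ are coupled only by the constraint
$\sum_i u_i=1$. The same constraint allows us to {\em tilt} $f$, that
is, to subtract a linear function from it. For the minimum we tilt
until it costs nothing to give all prior weight to outcome $d$. For the
maximum we tilt until the graph peaks at the water level.

\begin{theorem}[Exact extrema of concave sums {\cite[Thm.~1]{Hut03}}]\label{thEEI}
Let $F(\vu)=\sum_{i=1}^d f(u_i)$ with $f:[0,1]\to\R$
concave.\footnote{Concavity of $f$ is the standing assumption (2) of
\cite{Hut03}. Concavity of $F$ on $\Delta'$ alone would not do. For
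counts $(1,3)$, $s=1$ and $f(x)=\max\{0,x-\frac12\}$, the function
$F=u_2-\frac12$ is affine on $\Delta'$, and (\ref{Fmin}) maximizes it.}
Then $F$ attains its minimum on $\Delta'$ at
\begin{equation}\label{Fmin}
  \vu^{\low F}:=(u_1^0,\dots,u_{d-1}^0,\;u_d^0+\sigma),
\end{equation}
and its maximum on $\Delta'$ at the point $\vu^{\up F}$ given by
\begin{equation}\label{Fmax}
  u_i^{\up F}:=\max\{u_i^0,\tilde u\},\qquad
  \tilde u:=\min_{1\leq m\leq d}\frac{s+\sum_{i\leq m}n_i}{m(n+s)} .
\end{equation}
\end{theorem}

\head{Proof}
For $\lambda\in\R$ put $g(x):=f(x)-\lambda x$. On $\Delta'$ we have
$F(\vu)=\lambda+\sum_i g(u_i)$, so it suffices to compare the terms
$g(u_i)$, for a $\lambda$ of our choice. Since $g$ is concave,
\begin{equation}\label{between}
  g(y)\geq\min\{g(x),g(z)\}
  \quad\text{whenever $y$ lies between $x$ and $z$.}
\end{equation}
Let $\vu\in\Delta'$ be arbitrary.

{\em Minimum.} Clearly $\vu^{\low F}\in\Delta'$. Put $b:=u_d^0+\sigma$
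and choose $\lambda$ so that $g(u_d^0)=g(b)$. Outside the span of a
chord, a concave function does not exceed the line through that chord.
Hence $u_i^0\leq u_d^0$ gives $g(u_i^0)\leq g(b)$. As
$u_i^0\leq u_i\leq b$, (\ref{between}) yields
\begin{equation}\label{termmin}
  g(u_i)\;\geq\;\min\{g(u_i^0),g(b)\}\;=\;g(u_i^0)\;=\;g(u_i^{\low F})
  \qquad\text{for all } i.
\end{equation}

{\em Maximum.} The definition of $\tilde u$ says that the largest of
the partial sums $\sum_{i\leq m}(\tilde u-u_i^0)$ equals $\sigma>0$.
The summands are non-increasing in $i$, so this largest sum is the sum
of the positive ones, which is $\sum_i(u_i^{\up F}-u_i^0)$. Hence
$\vu^{\up F}\in\Delta'$.

Taking $m=d$ shows $0<\tilde u\leq\frac1d<1$, so $f$ has a supporting
line at $\tilde u$.\footnote{The quotient
$(f(x)-f(\tilde u))/(x-\tilde u)$ is non-increasing in $x\neq\tilde u$.
Any number separating its values for $x<\tilde u$ from those for
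$x>\tilde u$ is the slope of such a line.} Choose $\lambda$ to be its
slope, so that $g$ is maximal at $\tilde u$. Being the point of
$[u_i^0,1]$ nearest to $\tilde u$, the number $u_i^{\up F}$ lies between
$\tilde u$ and $u_i$. Now (\ref{between}) yields
\begin{equation}\label{termmax}
  g(u_i^{\up F})\;\geq\;\min\{g(\tilde u),g(u_i)\}\;=\;g(u_i)
  \qquad\text{for all } i.
\end{equation}
Summing (\ref{termmin}) and (\ref{termmax}) over $i$ proves the two
claims. \qed

\head{Comparison with earlier proofs}
Each candidate is compared directly with an arbitrary point. Unlike in
\cite{Hut03,Hut09}, there is no greedy process and no classification of
local extrema, and the extrema need not be known to exist in advance.
The proof also covers two points left open there: the formula for
$\tilde u$ is stated in those papers without proof, and their exchange
steps use strict inequalities, which require strictly concave $f$.
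Compared with the first standard route, the reduction to vertices and
the comparison of vertices are both replaced by (\ref{termmin}). No
multipliers are needed for the constraints $u_i\geq u_i^0$, and the
number of raised coordinates is never determined (compare \cite{WC13},
where a level of this well-known form is derived for the projection
onto a simplex). Compared with the majorization route, we neither sort
$\vu$ nor estimate its partial sums, and we do not need Karamata's
inequality.

The conclusion is also somewhat stronger. Inequalities (\ref{termmin})
and (\ref{termmax}) use only $\vu\in\Box'$. Replacing $\Delta'$ by the
box $\Box'$ in general widens the range of $F$ by order $\sigma$
\cite[Sec.~5]{Hut03}. After the appropriate tilt it loses nothing.

\head{Example}
Take the Gini impurity $f(x)=x(1-x)$, counts $(1,1,3,3)$ and $s=2$.
Then $\Box'=[.1,.3]^2\times[.3,.5]^2$, on which the untilted $F$ has
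range $[.60,.92]$. The chord over $[.3,.5]$ has slope $\lambda=.2$, and
$g(x)=.8x-x^2$ has minima $.07$ and $.15$ on the two intervals. So
$\low F=.2+2(.07+.15)=.64$, attained at $(.1,.1,.3,.5)$. The level is
$\tilde u=\min\{\frac3{10},\frac4{20},\frac7{30},\frac{10}{40}\}=.2$.
The tangent there has slope $\lambda=.6$, and $g(x)=.4x-x^2$ has maxima
$.04$ and $.03$. So $\up F=.6+2(.04+.03)=.74$, attained at
$(.2,.2,.3,.3)$.

\vspace{1ex}
The principal application in \cite{Hut03} is the following. The
concavity it requires is only indicated there, so we supply a proof.

\begin{theorem}[Range of the expected entropy {\cite[Thm.~2]{Hut03}}]\label{thEnt}
Let $N:=n+s$ and $\psi:=\Gamma'/\Gamma$. The posterior expectation of
$-\sum_i\pi_i\log\pi_i$ is
\[
  H(\vu)=\sum_i h(u_i),\qquad h(u):=u\,[\psi(N+1)-\psi(Nu+1)].
\]
On $\Delta'$ it is minimal at (\ref{Fmin}) and maximal at (\ref{Fmax}).
\end{theorem}

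\head{Proof}
The formula is known \cite{WW95,HZ05}. It follows by differentiating
the Beta moment
$E_\vt[\pi_i^\beta]=\frac{\Gamma(Nu_i+\beta)\Gamma(N)}{\Gamma(Nu_i)\Gamma(N+\beta)}$
at $\beta=1$, and extends to the boundary by continuity. The series
$\psi(z+1)=-\gamma+\sum_{k\geq1}(\frac1k-\frac1{k+z})$ for $z\geq0$
\cite[6.3.16]{AS74} gives
\[
  h(u)=\sum_{k\geq1}\Big[\frac{u}{k+Nu}-\frac{u}{k+N}\Big].
\]
Every summand is concave on $[0,1]$, because
$\frac{u}{k+Nu}=\frac1N(1-\frac{k}{k+Nu})$. So $h$ is concave and
Theorem \ref{thEEI} applies. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximate Robust Intervals}\label{secAEI}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For general smooth $F$, Hutter locates both ends of the robust interval
up to $O(\sigma^2)$. We include this result for completeness. The proof
is his mean value argument, shortened and with an explicit constant.
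Let $\Delta'_e:=\{\vu:u_i\geq u_i^0\ \forall i,\ \sum_iu_i\leq1\}$, and
let $|\cdot|$ be any $\ell_p$ norm. The set $\Delta'_e$ is convex and
lies within distance $\sigma$ of $\vu^0$, so its diameter is at most
$2\sigma$.

\begin{theorem}[Bounds for smooth estimators {\cite[Thm.~3]{Hut03}}]\label{thARI}
Let $F:\Delta'_e\to\R$ be differentiable, with
$|\partial_iF(\vu)-\partial_iF(\vu')|\leq c\,|\vu-\vu'|$ for all $i$ and
all $\vu,\vu'\in\Delta'_e$. Let $F_R^{ub}$ and $F_R^{lb}$ be the largest
and smallest value of $\sigma\,\partial_iF(\vu)$ over all $i$ and
$\vu\in\Delta'_e$, attained for $i=i^1$ and $i=i^2$ respectively. Let
$\vu^1$ and $\vu^2$ be the vertices of $\Delta'$ with $t_{i^1}=1$ and
$t_{i^2}=1$, and let $F_0:=F(\vu^0)$. Then
\begin{gather*}
  F_0+F_R^{ub}-2c\sigma^2\;\leq\;F(\vu^1)\;\leq\;\up F\;\leq\;F_0+F_R^{ub},\\
  F_0+F_R^{lb}\;\leq\;\low F\;\leq\;F(\vu^2)\;\leq\;F_0+F_R^{lb}+2c\sigma^2 .
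\end{gather*}
\end{theorem}

\head{Proof}
For $\vu=\vu^0+\sigma\vt\in\Delta'$ the mean value theorem provides
$\check\vu\in\Delta'_e$ with
\[
  F(\vu)-F_0=\sum_i t_i\,\sigma\,\partial_iF(\check\vu)\;\leq\;F_R^{ub}.
\]
For $\vu=\vu^1$ the sum is the single term
$\sigma\,\partial_{i^1}F(\check\vu)$. By the Lipschitz condition this
is within $\sigma\cdot c\cdot2\sigma$ of its maximum $F_R^{ub}$ over
$\Delta'_e$. This proves the first line. The second is the first
applied to $-F$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Once $f$ is tilted, Hutter's two extremal points are optimal in each
coordinate separately. The slope of the chord over
$[u_d^0,u_d^0+\sigma]$ gives the lower end of the robust interval, and a
supporting slope at $\tilde u$ gives the upper end. The argument holds
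for every concave $f:[0,1]\to\R$. It never uses that the counts are
integers, so it applies to every set of probability vectors of the form
$(1-\sigma)\boldsymbol p+\sigma\Delta$ with $\boldsymbol p\in\Delta$ and
$0<\sigma\leq1$, that is, to every $\varepsilon$-contamination class on
a finite space.

\end{document}
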